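# Earning a Pessimistic Proxy Is Easier Than Learning It: Minimax Speedups for Zero-Shot Transfer Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic zero-shot transfer combines the robust Bellman operators of $K$ source domains into a proxy that lower-bounds performance in an unseen target. Existing algorithms try to *learn* this proxy, although a user only needs a policy that *earns* the proxy's value in the target. We show that the two tasks have different statistical costs. With total variation uncertainty sets and $n$ samples per source and state-action pair, the effective sample size for learning the averaged proxy is $n\log K$. For earning it, the effective sample size is $n\log^3K$. For earning the minimal pessimism proxy, which is designed to avoid negative transfer, it is $n/\log K$. More generally, we find the minimax rate for earning the proxy built from the best $m$ of the $K$ operators, and one algorithm attains it for all $m$ at once. After a polynomial burn-in, our bounds match up to absolute constants in every parameter. Linear speedup is therefore impossible under equal sampling. With the same total budget divided unequally, the optimal speedup is $m$, up to logarithms.

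## 1. Introduction

Reinforcement learning (RL) is often needed in environments that cannot be sampled before deployment. Zero-shot transfer trains on related source domains instead, at the risk that the policy fails in the target.

Zhang et al. (2025) control this risk through pessimism. They surround each source with an uncertainty set that contains the target, and aggregate the resulting robust Bellman operators. Averaging gives their *averaged operator* (AO) proxy. Taking the maximum gives their *minimal pessimism* (MP) proxy, which a poor source cannot lower. Both proxies are lower bounds on target performance.

Their algorithms estimate a proxy and act greedily on the estimate. However, the proxy matters only as a promise about the target, and a policy may keep the promise without optimizing the proxy. This leads to our question:

> ***How much source data is needed to earn, in the target, the value that a pessimistic proxy promises? Is this easier than learning the proxy?***

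We answer it for total variation uncertainty sets. For a fixed discount and radius, each minimax error below has order $(n\cdot\text{speedup})^{-1/2}$.

| Task | Optimal speedup |
|---|---|
| Estimate or optimize the AO proxy | $\log K$ |
| Earn the AO value in the target | $\log^3K$ |
| Earn the value of the best $m$ operators | $\log^3K/\log^4(eK/m)$ |
| Earn the MP value in the target | $1/\log K$ |

We make three contributions.

**Separation of earning from learning.** We determine both rates for the AO proxy. Earning is more accurate by a factor of order $\log K$, and neither task admits the linear speedup familiar from federated RL.

**The statistical price of avoiding negative transfer.** We connect AO and MP through a family of top-$m$ proxies and find the minimax rate for each. The rates are sharp in the discount factor and the radius as well. One algorithm attains all of them and reports a valid lower bound on its own target value.

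**The role of equal sampling.** If the learner may divide $nK$ samples freely among the sources, the optimal speedup becomes $m$, up to logarithms. For AO, the obstacle is thus the sample size of each source and not the total amount of data.

## 2. Preliminaries and Problem Formulation

**Markov decision process.** We consider $S\ge2$ states, $A\ge2$ actions, a known reward $r(s,a)\in[0,1]$, and a discount $\gamma\in[1/2,1)$. Policies are stationary and may be randomized. The value of $\pi$ under a kernel $P$ is $V_P^\pi$. We write $\mathrm{sp}(V)=\max V-\min V$ and $x\wedge y=\min\{x,y\}$. The symbols $C,\lesssim,\asymp$ involve only absolute constants.

**Robust Markov decision process.** Let $D$ be total variation distance, and fix a radius $\Gamma\in(0,1/4]$. The support function $\sigma_p(V)=\min_{D(q,p)\le\Gamma}qV$ has the standard forms (cf. Iyengar, 2005)

$$
\begin{aligned}
\sigma_p(V)&=\min V+\int_{\min V}^{\max V}\big(p(V>t)-\Gamma\big)_+\,dt\\
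&=\max_{\alpha\in V(\mathcal S)}\big\{p(V\wedge\alpha)-\Gamma(\alpha-\min V)\big\}.
\end{aligned}\tag{1}
$$

Indeed, every feasible $q$ has $q(V>t)\ge(p(V>t)-\Gamma)_+$. Moving the top $\Gamma$ of the mass to a minimizer of $V$ gives equality for all $t\ge\min V$. The second form holds because $p(V>t)$ is nonincreasing in $t$.

We set
$$H=(1-\gamma+\gamma\Gamma)^{-1},$$
so that $H\ge1$, $H\Gamma\le1$ and $(1-\gamma)H\le1$.

### 2.1 Problem Formulation

An instance consists of a target $P_0$ and sources $P_1,\dots,P_K$ with $D((P_0)^a_s,(P_k)^a_s)\le\Gamma$ for all $k,s,a$. The learner knows $\Gamma$ and receives $n$ independent next states from each $(P_k)^a_s$, $k\ge1$. It receives none from $P_0$. When $(s,a)$ is fixed, we drop it and write $\sigma_k=\sigma_{P_k}$.

For $x\in\mathbb R^K$, let $\mathrm{top}_m(x)$ be the mean of the $m$ largest entries. Define

$$
\sigma_{[m]}(V)=\mathrm{top}_m\big((\sigma_k(V))_k\big),\qquad
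\mathbf T_{[m]}V(s)=\max_a\{r(s,a)+\gamma\sigma_{[m]}(V)\}.
$$

This operator is a monotone $\gamma$-contraction. Its fixed points $V_{[m]}$ interpolate between the optimized proxies of Zhang et al.:
$$V_{\rm AO}=V_{[K]}\le\dots\le V_{[1]}=V_{\rm MP}.$$
Averaging over $a\sim\pi$ in place of maximizing in $\mathbf T_{[K]}$ defines $V^\pi_{\rm AO}$.

We say that $V$ *certifies* $\pi$ if $V\le r^\pi+\gamma P_0^\pi V$. Iterating this inequality gives $V\le V^\pi_{P_0}$. Since $\sigma_k(V)\le P_0V$, each $V_{[m]}$ certifies its greedy policy. A learner that knew the sources could therefore earn $V_{[m]}$.

For each task below, the minimax error is the infimum of the $\varepsilon\ge0$ that some learner achieves with probability at least $3/4$ on every instance.

- **Earning** (error $\mathcal R_m$): output $\hat\pi$ with $V^{\hat\pi}_{P_0}\ge V_{[m]}-\varepsilon$.
- **Estimating AO** (error $\mathcal R_{\rm est}$): output $\hat V$ with $\|\hat V-V_{\rm AO}\|_\infty\le\varepsilon$.
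- **Optimizing AO** (error $\mathcal R_{\rm opt}$): output $\hat\pi$ with $V^{\hat\pi}_{\rm AO}\ge V_{\rm AO}-\varepsilon$.

The sharp upper bounds assume, for a large absolute constant $C_0$, the burn-in condition

$$
n\ge C_0\Big(\frac{S}{\Gamma^2}+\frac{S^2}{(1-\gamma)^3}\Big)\log K,
\qquad
K\ge\Big(\frac{SA\log n}{\Gamma}\Big)^{C_0}.\tag{B}
$$

## 3. Related Work

**Federated and multi-source RL:** Averaging non-robust Bellman updates gives linear speedup (Woo et al., 2023), also across heterogeneous environments (Wang et al., 2024). Zhang et al. (2025) state analogous guarantees for AO and MP, which we compare with ours in Section 6. Recent work treats group-robust objectives (Xu et al., 2026) and side information about the target (Awad et al., 2026). We know of no earlier minimax rates in $K$ for the tasks above.

**Robust RL:** For one source, Shi et al. (2023) show that the minimax error is $\sqrt{H/n}/(1-\gamma)$ up to logarithms. We use their observation that robust values have span $O(H)$. Lemma 5.2 is a one-step version of the total variance argument of Azar et al. (2013). Our monotone iteration follows Sidford et al. (2018).

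**Nonsmooth functional estimation:** Polynomial approximation and moment matching come from Lepski et al. (1999) and Cai and Low (2011); see Jiao et al. (2018) for discrete data. Theorem 4.2 applies these methods. One-sided moment matching appears in Juditsky and Nemirovski (2002) and Blanchard et al. (2018).

The closest statistical work is Carpentier et al. (2021). They estimate the smallest of $K$ Gaussian means when $m$ of them attain it. With unit variance and $m\le K/2$, their rate is $\log^2(K/m)/\log^{3/2}K$. This logarithmic profile is theirs, as is the idea of testing with a Chebyshev polynomial of an exponential. Our problem requires a test for unknown, source-dependent distributions that controls every top-$m$ average. The test must also enter a Bellman recursion without losing horizon factors.

## 4. Minimax Speedups for Pessimistic Transfer

Define

$$
\psi_m=\log\frac Km+\log^2\frac Km,\qquad
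\tau=\frac1{\sqrt{n\log^3K}},\qquad
\varepsilon_m=\frac{H\sqrt\Gamma+\sqrt H\,\psi_m}{1-\gamma}\,\tau .
$$

**Theorem 4.1** (Earning a proxy).

1. If $K\ge2$ and $n\ge\Gamma^{-2}\log(16K)$, then $\mathcal R_m\gtrsim\varepsilon_m$ for every $1\le m\le K$.
2. Under (B), with probability at least $1-1/K$, the output of Algorithm 1 satisfies
$$V_{[m]}-C\varepsilon_m\le\hat V\le V^{\hat\pi}_{P_0}\qquad\text{for all }1\le m\le K.$$

In particular, $\mathcal R_m\asymp\varepsilon_m$ under (B).

The term $H\sqrt\Gamma$ comes from the kink of $(p-\Gamma)_+$ in (1). The term $\sqrt H\psi_m$ is the price of discarding sources. At the endpoints,

$$
\mathcal R_K\asymp\frac{H\sqrt\Gamma}{(1-\gamma)\sqrt{n\log^3K}},
\qquad
\mathcal R_1\asymp\frac1{1-\gamma}\sqrt{\frac{H\log K}{n}}.
$$

Between them, $\mathcal R_m$ stays within the single-source order $\sqrt{H/n}/(1-\gamma)$ exactly when $\log(K/m)\lesssim\log^{3/4}K$.

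Learning the averaged proxy is harder than earning it.

**Theorem 4.2** (Learning the averaged proxy). Under (B),

$$
\mathcal R_{\rm est}\asymp\mathcal R_{\rm opt}\asymp
\frac{H\sqrt\Gamma}{(1-\gamma)\sqrt{n\log K}}=\varepsilon_K\log K .
$$

The lower bounds need only $n\ge\Gamma^{-2}\log(16K)$ and $K$ larger than an absolute constant.

**Remark 4.3.** To earn the AO value, a learner may use any number between the average and the maximum of the $\sigma_k(V)$. To learn AO, it must locate the average itself. For large $K$, the two theorems imply that every rate-optimal certificate exceeds $V_{\rm AO}$ on some instances.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5. Algorithm Design

Halving $n$ changes only constants, so we describe the algorithm with $2n$ samples per source and pair. The first $n$ form *pilot* empirical kernels $\tilde P_k$, and the other $n$ are *fresh*. Let

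$$
\rho=\sqrt{2S\log K/n},\qquad
\mathcal E=\{D(\tilde P_k,P_k)\le\rho\text{ for all }k,s,a\}.
$$

### 5.1 A Lower Confidence Bound on the Best Source

For $L\ge1$, let $G$ be the degree-$L$ polynomial with $G(\cos^2\varphi)=\cos^2(L\varphi)$. The factorization of the Chebyshev polynomial gives

$$G(u)=4^{L-1}\prod_{j=1}^L(u-u_j),\qquad u_j=\cos^2\frac{(2j-1)\pi}{2L}.$$

It maps $[0,1]$ into $[0,1]$ and grows rapidly beyond $1$.

Fix $(s,a)$ and $v\in[0,1]^S$. Set

$$
L=\Big\lfloor\frac{\log K}{64}\Big\rfloor,\quad
b=\Big\lfloor\frac nL\Big\rfloor,\quad
w(v)=\sqrt{\mathrm{Var}_{\tilde P_1}(v)+\Gamma},\quad
M=4w(v)\sqrt{\frac{\log K}n},\quad
\xi=K^{-1/8}.
$$

Given a threshold $c$, source $k$ forms $L$ disjoint blocks of $b$ fresh samples $s_i$ and computes

$$
Y_j=\prod_{i\in\text{block }j}\Big(1+\frac{v(s_i)-c}{bM}\Big),
\qquad
\Phi=4^{L-1}\prod_{j=1}^L(Y_j-u_j).
$$

If the mean of $v$ over its $n$ fresh samples exceeds $c+M$, the source reports $W_k=K^{1/4}$. Otherwise $W_k$ is $\Phi$ clipped to $[-K^{1/4},K^{1/4}]$. The server *accepts* $c$ if $K^{-1}\sum_kW_k\le1+3\xi$.

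The server tries the thresholds $c=\max_k\tilde P_kv+j\rho/K$ for integers $|j|\le K$. Let $\hat h(v)$ be the smallest accepted threshold minus $\rho/K$, or $0$ if none is accepted.

**Lemma 5.1.** Assume (B), condition on a pilot in $\mathcal E$, and let $\mu_k=P_kv$. With probability at least $1-6Ke^{-K^{1/4}/2}$, we have $\hat h(v)\le\max_k\mu_k$ and, for all $m\ge K^{7/8}$,

$$\mathrm{top}_m(\mu)-\hat h(v)\le C\tau\big(\sqrt\Gamma+w(v)\psi_m\big),\tag{2}$$

$$\mathrm{top}_m\big((\mu-\hat h(v))_+\big)\le C\tau\,w(v)(1+\psi_m).\tag{3}$$

### 5.2 Certified Value Iteration

For $\alpha\in V(\mathcal S)$, put $\beta=\alpha-\min V$ and $v_\alpha=(V\wedge\alpha-\min V)/\beta$, with $v_\alpha=0$ if $\beta=0$. Define

$$
\hat\sigma(V)=\min V+\max_{\alpha}\Big\{\beta\big(\hat h(v_\alpha)-\Gamma\big)
+\int_\alpha^{\max V}\big(\hat h(\mathbf 1_{V>t})-\Gamma\big)_+dt\Big\}.\tag{4}
$$

Treating the lower levels of $V$ together preserves their variance. Treating the rare upper levels separately handles the kink.

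We also use two quadratic corrections:

$$
Z_\delta^-(V)=V-\frac{2\delta}H(\max V-V)^2,\qquad
Z_\delta^+(V)=V+\frac{2\delta}H(V-\min V)^2 .
$$

**Algorithm 1** (Certified pessimistic transfer). Let $\eta=1/(nK)$, $N=\lceil\log(nK)/(1-\gamma)\rceil$ and $\delta_1=C_1\sqrt{H\log K/n}$. The absolute constant $C_1$ is fixed in Appendix A.4.

1. Start from $V_0=0$ and any policy $\pi_0$.
2. For $t=0,\dots,N-1$, let $Q_t(s,a)$ be $r(s,a)+\gamma\hat\sigma(V_t)$ rounded down to a multiple of $\eta$. Where $\max_aQ_t(s,a)>V_t(s)$, set $V_{t+1}(s)$ to this maximum and $\pi_{t+1}(s)$ to a maximizer. Elsewhere, keep both unchanged.
3. Compute the MP fixed point $\tilde V$ of the pilot kernels and its greedy policy $\tilde\pi$. Set $V^\flat=Z^+_{\delta_1}(\tilde V)-15\delta_1/(1-\gamma)$.
4. Return $\hat V=\max\{V_N,V^\flat\}$. At each state, $\hat\pi$ follows $\pi_N$ if $V_N$ attains this maximum, and $\tilde\pi$ otherwise.

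Step 2 is optimal for $m\ge K^{7/8}$, and Step 3 for smaller $m$. The map $\hat\sigma$ need not be monotone or nonexpansive. Our analysis instead uses the following lemma, which turns a variance-dependent error into a uniform one. Let
$$\mathcal V=\{V\in[0,(1-\gamma)^{-1}]^S:\mathrm{sp}(V)\le H\}.$$

**Lemma 5.2.** Let $V,V'\in\mathcal V$, $r\in[0,1]$ and $\delta\in[0,1/4]$. Let $s$ be a state, $q$ a distribution, and $\omega=\mathrm{Var}_q(V)/H$.

1. If $\max V'\le\max V+1$ and $V'(s)\ge r+\gamma qV-\delta(1+\omega)$, then $Z_\delta^-(V')(s)\ge r+\gamma qZ_\delta^-(V)-15\delta$.
2. If $V(s)\le r+\gamma qV+\delta(1+\omega)$, then $Z_\delta^+(V)(s)\le r+\gamma qZ_\delta^+(V)+15\delta$.

## 6. Additional Discussion

**Unequal sampling.** Let $\mathcal R_m^{\rm free}$ be the minimax earning error when, at each pair $(s,a)$, the learner may adaptively divide $nK$ samples among the sources.

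**Proposition 6.1.** If $n\ge\Gamma^{-2}\log(16K)$, then for every $m$,

$$
\frac{\sqrt H}{(1-\gamma)\sqrt{nm}}\lesssim\mathcal R_m^{\rm free}
\lesssim\frac H{1-\gamma}\sqrt{\frac{S\log^3(16SAK)}{nm}}.
$$

The upper bound is attained by a nonadaptive method that does not know $m$.

For fixed $S,A,\gamma,\Gamma$, the speedup is thus $m$ up to logarithms. This is a saving in total samples, not in parallel time, because one source supplies about $nK/\log K$ of them.

**Earlier linear speedup statements.** The stochastic convergence theorems in Sections 5 and 6 of Zhang et al. (2025) bound the norm of the *expected* error, given unbiased operator estimates. Our bounds concern the realized error and do not conflict with them.

Their Section 7 also states, informally, a high-probability error of $\tilde O(1/\sqrt{nK})$ for both proxies. The accompanying proof covers AO and assumes that no uncertainty ball is cut off by the simplex. Under that assumption $\sigma_p(V)$ is affine in $p$, so AO coincides with robust planning around the mean kernel.

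Theorem 4.2 shows that this assumption cannot be dropped for AO. For MP, the informal bound fails even with the assumption (Remark B.2).

**Limitations.** We treat only total variation. The constants in Algorithm 1 and in (B) are large, so the sharp upper bounds identify the limits of the problem and are not practical prescriptions. We do not determine the exact rates when (B) fails.

## 7. Conclusion

We determined the minimax cost of earning a pessimistic proxy, from the averaged operator to the maximum, and showed that earning the averaged proxy is easier than learning it. Under equal sampling, additional sources give at most a polylogarithmic speedup. That gain shrinks, and eventually reverses, as the proxy relies on fewer sources. Unequal sampling restores a speedup proportional, up to logarithms, to the number of sources the proxy uses.

## A. Theoretical Proofs for the Upper Bounds

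### A.1 Auxiliary Facts

We choose $C_0$ last. Condition (B) then gives $\rho\le\Gamma/8$ and makes $S\sqrt{H\log K/n}/(1-\gamma)$ as small an absolute constant as we need. It also makes $K$ large, and makes fixed powers of $SA\Gamma^{-1}\log(nK)$ smaller than fixed positive powers of $K$.

Hoeffding's inequality over all subsets of states gives
$$\Pr(\mathcal E^c)\le SAK\,2^SK^{-4S}\le K^{-2}.$$

For any distributions $p,q$,

$$\mathrm{Var}_p(V)\le p(V-qV)^2\le\mathrm{Var}_q(V)+D(p,q)\,\mathrm{sp}(V)^2.\tag{5}$$

Also $\mathrm{Var}_p(V\wedge\alpha)\le\mathrm{Var}_p(V)$, since truncation is 1-Lipschitz.

Put $\Lambda(V)=\Gamma\min V+(1-\Gamma)\max V$. By (1), $\sigma_p(V)\le\Lambda(V)$. Rearranging terms shows that

$$V\ge0\ \text{ and }\ \max V\le1+\gamma\Lambda(V)\quad\Longrightarrow\quad V\in\mathcal V.\tag{6}$$

Hence $\tilde V$ and every $V_{[m]}$ lie in $\mathcal V$.

Finally, for any degree $L$, define
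$$\Psi(x)=\begin{cases}G(1+x),&x\ge0,\\ 1+L^2x,&x\le0.\end{cases}$$
Since $G'(\cos^2\varphi)=L\sin(2L\varphi)/\sin(2\varphi)$, we have $|G'|\le G'(1)=L^2$ on $[0,1]$. All roots of $G$ lie in $[0,1)$. Thus $\Psi$ is convex and increasing, and $G(u)\ge\max\{0,\Psi(u-1)\}$ for $u\ge0$.

We also have $G(\cosh^2\varphi)=\cosh^2(L\varphi)$ and $\log\cosh\varphi\asymp\varphi\wedge\varphi^2$ for $\varphi\ge0$. Therefore, whenever $0\le\log z\lesssim L$,

$$\Psi^{-1}(z)=\sinh^2\Big(\frac{\operatorname{arccosh}\sqrt z}{L}\Big)\asymp\frac{\log z+\log^2z}{L^2}.\tag{7}$$

### A.2 Proof of Lemma 5.1

Write $w=w(v)$, $\hat h=\hat h(v)$ and $\mu^*=\max_k\mu_k$. On $\mathcal E$, the thresholds span an interval of length $2\rho$ containing $\mu^*$. Each threshold thus satisfies $\mu_k-c\le2\rho$ and $|\mu_k-c|\le4\Gamma$.

By (5), $\mathrm{Var}_{P_k}(v)\le3w^2$, so $P_k(v-c)^2\le7w^2$. The definitions and (B) give
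$$M\le w^2,\qquad bM\ge2\ge|v-c|,\qquad bM^2\ge7w^2.$$

**One source.** Put $x_k=(\mu_k-c)/M$. The factors of $Y_j$ are nonnegative and independent, so

$$
y:=\mathbb EY_j=(1+x_k/b)^b\ge\max\{0,1+x_k\},\qquad
\mathbb EY_j^2\le e^{2x_k+1}.
$$

Independence of the blocks gives $\mathbb E\Phi=G(y)\ge\max\{0,\Psi(x_k)\}$. If $x_k\le2$, then
$$\mathbb E\Phi^2\le\big(16(e^5+1)\big)^L\le e^{8L}\le K^{1/8},$$
so clipping changes the mean by at most $\mathbb E\Phi^2/K^{1/4}\le\xi$.

By Bernstein's inequality, the fresh sample mean deviates from $\mu_k$ by $M$ in a given direction with probability at most $e^{-nM^2/(7w^2)}\le K^{-2}$. Moreover, $W_k$ is never below the clipped $\Phi$. Hence

$$
\begin{aligned}
x_k\le0&\ \Longrightarrow\ \mathbb EW_k\le1+2\xi,\\
x_k\le2&\ \Longrightarrow\ \mathbb EW_k+\xi\ge\max\{0,\Psi(x_k)\},\\
x_k>2&\ \Longrightarrow\ \mathbb EW_k\ge K^{1/4}/2\ge12^L\ge\Psi(2).
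\end{aligned}\tag{8}
$$

**Validity.** By Hoeffding's inequality, with the stated probability, $K^{-1}\sum_kW_k$ is within $\xi$ of its mean at all $2K+1$ thresholds. We work on this event. By (8), the first threshold at or above $\mu^*$ is accepted, so $\hat h\le\mu^*$.

**Accuracy.** At the smallest accepted threshold $c$,
$$\sum_k(\mathbb EW_k+\xi)\le(1+5\xi)K,$$
and every summand is nonnegative. By (8), at most $4K^{3/4}$ sources have $x_k>2$. For any set $I$ of $j\ge1$ sources, Jensen's inequality and (7) give

$$
\frac1j\sum_{k\in I}(x_k\wedge2)\le\Psi^{-1}\Big(\frac{(1+5\xi)K}j\Big)\le\frac{C(\psi_j+\xi)}{L^2}.
$$

Now $\mu_k-c\le M(x_k\wedge2)+2\rho\mathbf 1\{x_k>2\}$ and $M/L^2\asymp w\tau$. For $m\ge\max\{j,K^{7/8}\}$, it follows that

$$
\frac1m\sum_{k\in I}(\mu_k-\hat h)
\le Cw\tau\Big(\frac jm\psi_j+\xi\Big)+9\rho K^{-1/8}
\le C\tau\Big(\sqrt\Gamma+w\frac jm\psi_j\Big),
$$

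where the last step uses (B). Taking $j=m$ proves (2).

For (3), maximize over $|I|\le m$. Use $\sqrt\Gamma\le w$ and $(j/m)\psi_j\lesssim1+\psi_m$; the latter follows from $\log(K/j)=\log(K/m)+\log(m/j)$. ∎

### A.3 Proof of Lemma 5.2

For part 1, set $U=\max V-V$ and $u=\max V'-V'(s)$. For part 2, set $U=V-\min V$ and $u=U(s)$. In both cases $0\le u,U\le H$. The hypothesis, together with $0\le(1-\gamma)qV\le1$, gives $u-qU\le3+\omega/4$.

Therefore $u^2-(qU)^2\le6H+H\omega/2$, and
$$H\omega=qU^2-(qU)^2\le qU^2-u^2+6H+H\omega/2.$$
Since $(1-\gamma)qU^2\le H$, we obtain
$$1+\omega\le15+\frac2H(\gamma qU^2-u^2).$$
Substituting this into the respective hypothesis gives each claim. ∎

### A.4 Proof of Theorem 4.1(2)

There are at most $(2nK/(1-\gamma))^S$ vectors in $\mathcal V\cap(\eta\mathbb Z)^S$, and (4) makes at most $2S$ queries $v$ for each. By (B) and a union bound, the conclusions of Lemma 5.1 hold for all these queries and all $(s,a)$, except with conditional probability $K^{-2}$. We work on this event and on $\mathcal E$.

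**Step 1: The iterates are certificates.** Let $V$ be such a grid vector. Each query satisfies $\hat h(v)\le1$ and $\hat h(v)-\Gamma\le P_0v$. For every $\alpha$,
$$P_0V=\min V+\beta P_0v_\alpha+\int_\alpha^{\max V}P_0(V>t)\,dt.$$
Comparing with (4) gives $\hat\sigma(V)\le\min\{P_0V,\Lambda(V)\}$.

Suppose $V_0,\dots,V_t\in\mathcal V$. The iterates are nondecreasing, and each entry of $V_{t+1}$ is either zero or was set from one of these vectors. Hence
$$V_{t+1}\le r^{\pi_{t+1}}+\gamma P_0^{\pi_{t+1}}V_t,\qquad \max V_{t+1}\le1+\gamma\Lambda(V_t).$$
Thus $V_{t+1}$ certifies $\pi_{t+1}$, lies in $\mathcal V$ by (6), and satisfies $\max V_{t+1}\le\max V_t+1$. By induction, this holds for all $t$.

**Step 2: Accuracy for $m\ge K^{7/8}$.** Fix $V=V_t$ and $(s,a)$. Let $\alpha$ be the smallest value of $V$ with $\min_kP_k(V>\alpha)<\Gamma$. Below $\alpha$, the positive part in (1) is inactive for every source, so

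$$\sigma_k(V)=\min V+\beta(P_kv_\alpha-\Gamma)+\int_\alpha^{\max V}(P_k(V>u)-\Gamma)_+\,du.$$

For $u\ge\alpha$, we have $\tilde P_1(V>u)\le4\Gamma$ and hence $w(\mathbf 1_{V>u})^2\le5\Gamma$.

The map $\mathrm{top}_m$ is monotone and sublinear. Apply (2) to $v_\alpha$. Apply (3) to the indicators, using $(\mu-\Gamma)_+\le(\hat h-\Gamma)_++(\mu-\hat h)_+$. This yields

$$
\sigma_{[m]}(V)-\hat\sigma(V)\le C\tau\Big(H\sqrt\Gamma+\psi_m\sqrt{\mathrm{Var}_{\tilde P_1}(V)+\Gamma H^2}\Big).\tag{9}
$$

Take any set $I$ of $m$ sources, and let $q$ be the average of their worst-case distributions for $V$. Then $qV\le\sigma_{[m]}(V)$ and $D(q,\tilde P_1)\le4\Gamma$. By (5) and $H\Gamma\le1$, the last square root in (9) is at most $\sqrt{5H}\,(1+\mathrm{Var}_q(V)/H)$. Since $\eta\le\tau\sqrt\Gamma$,

$$V_{t+1}(s)\ge r(s,a)+\gamma qV_t-\delta\big(1+\mathrm{Var}_q(V_t)/H\big),\qquad\delta=C(1-\gamma)\varepsilon_m.$$

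Condition (B) gives $\delta\le1/4$, so Lemma 5.2(1) applies. Every vector $Z$ satisfies $qZ\ge m^{-1}\sum_{k\in I}\sigma_k(Z)$. Maximizing over $a$ and $I$, we get
$$Z^-_\delta(V_{t+1})\ge\mathbf T_{[m]}Z^-_\delta(V_t)-15\delta.$$
Iterating from $Z^-_\delta(V_0)=0$ and using $\gamma^N\le\eta$ gives

$$V_N\ge Z^-_\delta(V_N)\ge V_{[m]}-\frac{\gamma^N+15\delta}{1-\gamma}\ge V_{[m]}-C\varepsilon_m .$$

**Step 3: The pilot solution.** Write $V^*=V_{[1]}$ and $\tilde\sigma_k=\sigma_{\tilde P_k}$. The first form of (1) and contraction give
$$\Delta:=\|\tilde V-V^*\|_\infty\le\rho H/(1-\gamma).$$
The second form gives

$$|\tilde\sigma_k(\tilde V)-\sigma_k(\tilde V)|\le\sup_{\alpha\in\mathbb R}\big|(\tilde P_k-P_k)(V^*\wedge\alpha)\big|+2\rho\Delta.$$

By piecewise linearity, the supremum is attained at one of the values of the deterministic vector $V^*$. By Bernstein's inequality and a union bound, except with probability $K^{-2}$, it is at most
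$$C\sqrt{\mathrm{Var}_{P_k}(V^*)\log K/n}+CH\log K/n$$
for all $k,s,a$.

Replacing $V^*$ by $\tilde V$ changes the standard deviation by at most $\Delta$. The remainder terms total at most $C\rho^2H/(1-\gamma)$, which is $\lesssim\sqrt{H\log K/n}$ by (B). Using (5) and taking $C_1$ large, we conclude that

$$|\tilde\sigma_k(\tilde V)-\sigma_k(\tilde V)|\le\delta_1\big(1+\mathrm{Var}_q(\tilde V)/H\big)\quad\text{whenever }D(q,P_k)\le\Gamma.\tag{10}$$

Again $\delta_1\le1/4$ by (B). We apply (10) twice.

First, take any $(a,k)$ and let $q$ attain $\sigma_k(\tilde V)$. Lemma 5.2(1) gives $Z^-_{\delta_1}(\tilde V)\ge\mathbf T_{[1]}Z^-_{\delta_1}(\tilde V)-15\delta_1$. Hence $\tilde V\ge V^*-15\delta_1/(1-\gamma)$, and
$$V^\flat\ge V^*-30\delta_1/(1-\gamma).$$
If $m<K^{7/8}$, then $\psi_m\ge(\log K)^2/64$, so the right side is at least $V_{[m]}-C\varepsilon_m$.

Second, take the pair $(a,k)$ that attains $\tilde V(s)$, with $a=\tilde\pi(s)$, and let $q=P_0$. Since $\sigma_k(\tilde V)\le P_0\tilde V$, Lemma 5.2(2) shows that $V^\flat$ certifies $\tilde\pi$.

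**Step 4: Combining the certificates.** At each state, use the certificate inequality of whichever vector attains $\hat V$, and bound that vector by $\hat V$ on the right side. This shows that $\hat V$ certifies $\hat\pi$. The total failure probability is at most $3K^{-2}\le1/K$. ∎

### A.5 Proof of the Upper Bound in Theorem 4.2

Fix $(s,a)$ and a set $B$ of states. Let $p_k=P_k(B)$. We estimate
$$\kappa(B)=K^{-1}\sum_k(p_k-\Gamma)_+.$$
Keep $L,b,\xi$ as in Section 5.1, and now set $M=4\sqrt{\Gamma\log K/n}\le\Gamma/2$.

By Jackson's theorem, some polynomial $R(x)=\sum_{j\le L}a_jx^j$ satisfies $|R(x)-x_+|\le C/L\le1$ on $[-1,1]$. Its Chebyshev coefficients are at most $4$ in absolute value. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$, by the three-term recurrence. Thus $\sum_j|a_j|\le6\cdot3^L$.

For source $k$, let $X_j=(f_j-\Gamma)/(2M)$, where $f_j$ is the frequency of $B$ in fresh block $j$. Then $\hat R=\sum_ja_jX_1\cdots X_j$ has mean $R((p_k-\Gamma)/(2M))$. If $|p_k-\Gamma|\le2M$, then $\mathbb EX_j^2\le2$, so $\mathbb E\hat R^2\le36\cdot18^L\le K^{1/8}$.

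Let $\tilde p_k$ and $\hat p_k$ be the pilot and fresh frequencies of $B$. With clipping to $[-K^{1/4},K^{1/4}]$, define

$$
F_k=\begin{cases}
\hat p_k-\Gamma,&\tilde p_k>\Gamma+M,\\
0,&\tilde p_k<\Gamma-M,\\
2M\,\mathrm{clip}(\hat R),&\text{otherwise.}
\end{cases}
$$

In every case,
$$|F_k-(p_k-\Gamma)_+|\le|\hat p_k-p_k|+|\tilde p_k-p_k|+3MK^{1/4}.$$
This error therefore has sub-Gaussian norm at most $\zeta=CK^{1/4}\sqrt{\log K/n}$.

Call the three branches *wrong* when, respectively, $p_k<\Gamma$, $p_k>\Gamma$, and $|p_k-\Gamma|>2M$. A wrong branch is chosen with probability at most $2K^{-2}$. To see this, use binomial monotonicity to reduce to $p_k\in\{\Gamma,\Gamma\pm2M\}$, and apply Bernstein's inequality. By Cauchy–Schwarz, wrong branches contribute at most $C\zeta/K$ to the bias.

The branch depends only on the pilot. Given a correct branch, the bias is zero in the first two cases and at most $2M(C/L+\xi)$ in the third.

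Let $\hat\kappa(B)=K^{-1}\sum_kF_k$. Sub-Gaussian concentration and a union bound over $(s,a,B)$ give, with probability at least $1-1/K$,

$$
|\hat\kappa(B)-\kappa(B)|\le\frac{CM}L+C\zeta\sqrt{\frac{S\log K}K}\le\delta_2:=C\sqrt{\frac\Gamma{n\log K}}.
$$

Run Steps 1 and 2 of Algorithm 1 with
$$\hat\sigma(V)=\min V+\int_{\min V}^{\max V}\big(\hat\kappa(V>t)-\delta_2\big)\,dt.$$
By (1), $\sigma_{[K]}(V)-2\delta_2\,\mathrm{sp}(V)\le\hat\sigma(V)\le\sigma_{[K]}(V)\le\Lambda(V)$.

The induction in Step 1 of A.4, with $\sigma_{[K]}$ in place of $P_0$, gives $V_t\in\mathcal V$ and $V_t\le V^{\pi_t}_{\rm AO}$. Also $V_{t+1}\ge\mathbf T_{[K]}V_t-2H\delta_2-\eta$. Hence

$$V_{\rm AO}-\frac{2H\delta_2+2\eta}{1-\gamma}\le V_N\le V^{\pi_N}_{\rm AO}\le V_{\rm AO},$$

which bounds both $\mathcal R_{\rm est}$ and $\mathcal R_{\rm opt}$. ∎

## B. Theoretical Proofs for the Lower Bounds

### B.1 The Hard Instances

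Choose $x_*\in\{0,1/(4H)\}$. In this appendix, set

$$
p_*=\Gamma+x_*\le\tfrac12,\qquad
L=\lceil\log_2(16K)\rceil,\qquad
M=\sqrt{\frac{p_*(1-p_*)L}{4en}}.
$$

The assumption $n\ge\Gamma^{-2}\log(16K)$ gives $M\le\Gamma/4$.

There are two states, $0$ and $1$, with rewards $0$ and $1$. The probabilities of moving to state $1$ are as follows.

| State and action | Source $k$ | Target |
|---|---|---|
| $1$, any action | $1$ | $1-\Gamma$ |
| $0$, safe | $\Gamma+x_{\rm s}$ | $x_{\rm s}$ |
| $0$, risky | $p_*+M\theta_k$ | $x_{\rm r}$ |

Here $\theta_k\in[-1,1]$ and $x_{\rm s},x_{\rm r}\in[x_*,x_*+M]$. The target is within $\Gamma$ of every source provided that $x_{\rm r}\ge x_*+M\max_k\theta_k$. Any extra actions copy the safe action. Any extra states copy state $1$ and are never entered.

Consider a chain that enters state $1$ with probability $x$ and leaves it with probability $\Gamma$. Solving its two Bellman equations gives the value at state $0$:

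$$
J(x)=\frac{\gamma Hx}{(1-\gamma)(1+\gamma Hx)},\qquad
J'(x)\ge\frac H{8(1-\gamma)}\ \text{ on }[0,1/H].\tag{11}
$$

Put $x_{[m]}=\mathrm{top}_m((x_*+M\theta)_+)$. When $V(1)\ge V(0)$, formula (1) replaces each source probability $p$ by $(p-\Gamma)_+$. If a policy takes the risky action with probability $\pi$, it follows that

$$
\begin{aligned}
V_{[m]}(0)&=J(\max\{x_{\rm s},x_{[m]}\}),\\
V^\pi_{P_0}(0)&=J((1-\pi)x_{\rm s}+\pi x_{\rm r}),\\
V^\pi_{\rm AO}(0)&=J((1-\pi)x_{\rm s}+\pi x_{[K]}).
\end{aligned}\tag{12}
$$

All these arguments of $J$ lie in $[0,1/H]$.

**Lemma B.1.** Let $\nu_0,\nu_1$ be distributions on $[-1,1]$ whose first $L$ moments agree. Draw the $\theta_k$ independently from $\nu_i$, with the same $x_{\rm s}$ for both $i$. The two laws of the data are then within total variation $1/16$.

*Proof.* Only the risky samples differ. For one source, their likelihood ratio against $\mathrm{Bernoulli}(p_*)^{\otimes n}$ is $\prod_{i\le n}(1+t\theta Z_i)$. Here the $Z_i$ are the standardized observations and $nt^2=L/(4e)$.

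The products of the $Z_i$ over subsets are orthonormal. The squared $L^2$ distance between the two mixed likelihood ratios is therefore at most
$$4\sum_{j>L}\binom njt^{2j}\le4\sum_{j>L}\Big(\frac{ent^2}j\Big)^j\le\frac43\,4^{-L}.$$
So the total variation is at most $2^{-L}$ per source, and at most $K2^{-L}\le1/16$ overall. ∎

### B.2 Proof of Theorem 4.1(1)

**The priors.** Fix $1<z\le K$ and let $\theta^+=\Psi^{-1}(z)$. Since $\operatorname{arccosh}\sqrt z\le L/2$, we have $\theta^+\le1$.

Take the nodes $y_j=\cos^2(j\pi/(2L))$, $0\le j\le L$. Lagrange interpolation gives weights $\lambda_j$, of sign $(-1)^j$, such that
$$f(1+\theta^+)=\sum_j\lambda_jf(y_j)\qquad\text{whenever }\deg f\le L.$$
Now $G(y_j)$ is $1$ for even $j$ and $0$ for odd $j$. Taking $f=G$ and $f=1$ gives $\sum_{j\text{ even}}\lambda_j=z$ and $\sum_{j\text{ odd}}|\lambda_j|=z-1$.

Let $\nu_0$ put mass $\lambda_j/z$ at $y_j-1$ for even $j$. Let $\nu_1$ put mass $|\lambda_j|/z$ at $y_j-1$ for odd $j$, and mass $1/z$ at $\theta^+$. These are probability measures with the same first $L$ moments.

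Put $d=M\theta^+$ and $x_{\rm s}=x_*+d/4$. Set $x_{\rm r}=x_*$ under $\nu_0$ and $x_{\rm r}=x_*+d$ under $\nu_1$. Every realization is a valid instance. We use two choices of parameters.

- **Case 1:** $x_*=0$ and $z=2$. Under $\nu_1$, with probability at least $1/2$, at least half of the $\theta_k$ equal $\theta^+$. By (7), $d\asymp\tau\sqrt\Gamma$.
- **Case 2** (for $m<K$): $x_*=1/(4H)$ and $z=K/m$. A binomial variable with integer mean has that mean as a median (Kaas and Buhrman, 1980). So under $\nu_1$, with probability at least $1/2$, at least $m$ of the $\theta_k$ equal $\theta^+$. By (7), $d\asymp\tau\psi_m/\sqrt H$.

In both cases, the event $x_{[m]}\ge x_*+d/2$ has probability at least $1/2$ under $\nu_1$.

**The reduction.** Let $\varepsilon=Hd/(128(1-\gamma))$. By (11) and (12), under $\nu_0$ every policy with $\pi\ge1/4$ falls short of $V_{[m]}(0)$ by at least $\varepsilon$. Under $\nu_1$, on the event above, so does every policy with $\pi<1/4$.

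A learner with error below $\varepsilon$ would therefore satisfy
$$\Pr\nolimits_0(\hat\pi\ge1/4)\le\tfrac14,\qquad\Pr\nolimits_1(\hat\pi\ge1/4)\ge\tfrac12\cdot\tfrac34=\tfrac38.$$
This contradicts Lemma B.1. Taking the larger of the bounds from the two cases gives $\mathcal R_m\gtrsim\varepsilon_m$. ∎

**Remark B.2.** For $S=2$, let the sources leave state $1$ with probability $\Gamma$ and the target with probability $2\Gamma$. This replaces $H$ in $J$ by a number in $[H/2,H]$. In Case 2, all source probabilities then lie in $[\Gamma,1-\Gamma]$. The lower bound for MP thus persists when no ball is cut off by the simplex. It also rules out linear speedup for estimating the MP Q-function, because the greedy policy of an $\varepsilon$-accurate estimate earns at least $V_{\rm MP}-2\varepsilon/(1-\gamma)$.

### B.3 Proof of the Lower Bound in Theorem 4.2

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on approximating $|x|$. For each even $\ell\ge2$, these give symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $\ell$ moments and
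$$\textstyle\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\gtrsim1/\ell.$$
Take $\ell=2L$. Then $g:=\int\theta_+\,d\nu_1-\int\theta_+\,d\nu_0\gtrsim1/L$.

Set $x_*=0$, $x_{\rm r}=M$ and $x_{\rm s}=M(\int\theta_+\,d\nu_0+g/2)$. The variance of $x_{[K]}$ is at most $M^2/K$. For $K$ above an absolute constant, Chebyshev's inequality shows that, with probability at least $0.99$,
$$x_{[K]}\le x_{\rm s}-Mg/4\ \text{ under }\nu_0,\qquad x_{[K]}\ge x_{\rm s}+Mg/4\ \text{ under }\nu_1.$$

Suppose a learner estimates or optimizes AO with error below $HMg/(64(1-\gamma))$. In the first case, compare $\hat V(0)$ with the midpoint of $J(x_{\rm s})$ and $J(x_{\rm s}+Mg/4)$. In the second, compare $\hat\pi$ with $1/2$. By (11) and (12), either test identifies the prior with both error probabilities at most $0.26$, contradicting Lemma B.1. Since $Mg\gtrsim\sqrt{\Gamma/(n\log K)}$, the claim follows. ∎

## C. Proof of Proposition 6.1

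**Upper bound.** Put $\iota=\log(16SAK)$. Order the sources uniformly at random, and give the $i$th one $n_i=\lfloor nK/(i\log(eK))\rfloor\ge1$ samples per pair. This harmonic allocation is reminiscent of Audibert et al. (2010), and it uses at most $nK$ samples.

Around the $i$th empirical kernel, place a ball of radius $\Gamma+\rho_i$, where $\rho_i=\sqrt{(S+\iota)/n_i}$. Let $\sigma'$ be the maximum of the support functions of these balls. Return the greedy policy of the corresponding fixed point $V'$.

By Hoeffding's inequality, with probability at least $15/16$, every empirical kernel is within $\rho_i$ of its source. Each ball then contains the target, so $V'$ certifies the returned policy. By (1), the $i$th support function at $V_{[m]}$ is below that of its source by at most $2H\rho_i$.

Fix $(s,a)$, and let $g_1\ge\dots\ge g_K$ be the sorted values $\sigma_k(V_{[m]})$. The first $\min\{K,\lceil\iota K/j\rceil\}$ positions miss all of the best $j$ sources with probability at most $e^{-\iota}$. So, outside a further event of probability $1/16$,
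$$\sigma'(V_{[m]})\ge g_j-CH\sqrt{S\iota^3/(nj)}\qquad\text{for all }s,a\text{ and }j\le m.$$

Averaging over $j\le m$ gives
$$\sigma'(V_{[m]})\ge\sigma_{[m]}(V_{[m]})-CH\sqrt{S\iota^3/(nm)}.$$
The empirical operator is a monotone contraction. Hence $V'$ is below $V_{[m]}$ by at most this error divided by $1-\gamma$.

**Lower bound.** Use the MDP of B.1 with $x_*=1/(4H)$, and set
$$d=\tfrac14\sqrt{p_*(1-p_*)/(nm)}\le M,\qquad x_{\rm s}=x_*+d/4.$$

In the first instance, every risky source probability equals $p_*$ and $x_{\rm r}=x_*$. On this instance, some $m$ sources together receive at most $nm$ risky samples in expectation. In the second instance, raise their probabilities and $x_{\rm r}$ by $d$.

By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most
$$\frac{nm\,d^2}{(p_*+d)(1-p_*-d)}\le\frac18.$$
By Pinsker's inequality, their total variation is at most $1/4$.

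As in B.2, an error below $Hd/(128(1-\gamma))$ would force $\Pr(\hat\pi\ge1/4)$ to be at most $1/4$ on the first instance and at least $3/4$ on the second. This is impossible, and $Hd\asymp\sqrt{H/(nm)}$. ∎
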